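# Optimizing Linear Counting Queries to Within a Factor $n^{1/4+\eta}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of the matrix mechanism depends on its query strategy. Under $\epsilon$-differential privacy, Li, Hay, Rastogi, Miklau and McGregor characterized the best strategy by a rank-constrained semidefinite program, with no bound on the time needed to solve it. Their efficient substitutes are guaranteed only within a factor $n$, the domain size.

For every fixed $\eta>0$, we give a deterministic polynomial-time algorithm whose strategy has total error within a factor $O(n^{1/4+\eta})$ of the optimum, on every workload. For workloads of rank $r$ the factor is also $O(r^{1/2+\eta}\log^2 n)$. The strategy consists of $O(n^{1+\eta})$ weighted predicate queries, and it competes with strategies having any number of rows and arbitrary real coefficients.

The algorithm is greedy. Its analysis shows that a good strategy forces the unanswered part of the workload to have a direction of large fourth moment, and that such a direction yields an inexpensive query.

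## 1 Introduction

Differential privacy [1] limits what released statistics reveal about any one person. For a workload of linear counting queries, a standard way to achieve it is the matrix mechanism of Li et al. [2]. It adds Laplace noise to a second set of queries, the strategy, and recovers the workload by least squares. Every strategy gives the same privacy, but the errors differ widely.

The central result of [2] expresses the best strategy with a prescribed number of rows as the solution of a semidefinite program with a rank constraint. That program is not convex and does not give an efficient algorithm. The same paper offers two tractable relaxations, each with approximation ratio $n$. Later optimizers for general workloads [3, 4] work well in practice but rely on local search.

This paper gives a polynomial-time algorithm with ratio
$$O\big(s^{1/2+\eta}\log^2 n\big),\qquad s=\min\{r,\sqrt n\},$$
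where $r$ is the rank of the workload. A simple repair of the relaxations in [2] reaches $O(s)$, as Example 1 shows. Our ratio is essentially the square root of that one, and the fourth root of the original.

The algorithm adds one predicate query at a time and tracks the residual, the part of the workload not yet explained. The difficulty is that the residual need not resemble the workload, and an optimal strategy may exploit cancellation among its queries. We handle this with a second kind of step, which shrinks the current approximation at no cost. Once shrinking stops helping, the optimal strategy forces a lower bound on the largest fourth moment of the residual. To act on that bound we must maximize a fourth moment within a factor $r^\eta$, and we give a complete proof that this can be done.

Section 2 fixes notation. Section 3 introduces an additive measure of the cost of a strategy, and Section 4 analyzes the residual. The algorithm and the main result, Theorem 3, are in Section 5. Section 6 covers earlier work. The Appendix contains the fourth-moment subroutine.

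## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_S$ for the indicator vector of $S$. Running times refer to exact real arithmetic, with roots and symmetric eigendecomposition as primitives. Constants in $O(\cdot)$ may depend on $\eta$.

### 2.1 Strategies and their error

A workload $W$ and a strategy $A$ are real matrices with $n$ columns, whose rows are queries. The sensitivity $\Delta_A$ is the largest $L_1$ norm of a column of $A$. The strategy *supports* $W$ if $W=BA$ for some $B$. In that case the matrix mechanism is $\epsilon$-differentially private and, as in [2],
$$\mathrm{TotalError}_A(W)=\frac{2}{\epsilon^2}\,\Delta_A^2\,\|WA^+\|_F^2 .$$

**Definition 2.1 (Optimal cost).** $\mathrm{OPT}(W)=\inf\{\Delta_A^2\|B\|_F^2 : W=BA\}$, with no limit on the number of rows of $A$.

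If $W=BA$, then $\|WA^+\|_F=\|BAA^+\|_F\le\|B\|_F$. So the infimum of the total error is $2\,\mathrm{OPT}(W)/\epsilon^2$, and it suffices to find a factorization of small cost.

We use three elementary facts.

- Deleting columns of $W$ cannot increase $\mathrm{OPT}$.
- If $\Delta_A=1$, each column of $BA$ has norm at most $\|B\|_F$. Hence
$$\|W\|_F^2\le n\,\mathrm{OPT}(W).\tag{1}$$
- Writing the columns of $W$ in an orthonormal basis of their span changes neither $\mathrm{OPT}$ nor the error of any strategy.

We therefore take $W$ to be $r\times n$ and put $s=\min\{r,\sqrt n\}$. Nothing below needs the $r$ rows to be independent.

**Example 1.** The $L_2$ relaxation of [2] gives $W=BA$, where $A$ has $r$ rows and columns of Euclidean norm at most 1, and $\|B\|_F^2\le \mathrm{OPT}(W)$. Rotate so that the columns of $B$ are orthogonal and of decreasing length. The first $\lceil s\rceil$ rows of $A$ have squared sensitivity at most $\lceil s\rceil$. The part of $W$ they leave is zero if $s=r$. Otherwise its squared Frobenius norm is at most $n\,\mathrm{OPT}(W)/s=s\,\mathrm{OPT}(W)$. Answering that part with the identity strategy gives ratio $O(s)$.

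### 2.2 Fourth moments

**Definition 2.2 (Fourth moment).** For a $d\times n$ matrix $Z$ with columns $z_j$, let
$$F_Z(u)=\sum_{j=1}^n\langle z_j,u\rangle^4,\qquad V(Z)=\max_{\|u\|=1}F_Z(u).$$

Thus $V(Z)$ is the fourth power of the $2\to4$ norm of $Z^t$. Our algorithm calls the following subroutine, which is proved in the Appendix.

**Theorem 1 (Fourth-moment subroutine).** *For every fixed $\eta>0$, a deterministic polynomial-time algorithm finds a unit vector $u$ with $F_Z(u)\ge V(Z)/\alpha$, where $1\le\alpha=O(d^\eta)$.*

## 3 Predicate Decompositions

The cost in Definition 2.1 is not additive over queries. We replace it by a quantity that is.

**Definition 3.1 (Predicate decomposition).** A predicate decomposition of an $r\times n$ matrix is an expression of it as $\sum_i b_i\mathbf 1_{S_i}^t$, with $b_i\in\mathbb R^r$ and $S_i\subseteq[n]$. Its *weight* is
$$\nu=\sum_i\nu_i,\qquad \nu_i=\big(\|b_i\|\,|S_i|/n\big)^{2/3}.$$

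**Example 2.** Any $Z$ decomposes into singletons as $\sum_j z_j\mathbf 1_{\{j\}}^t$. By Hölder's inequality the weight is at most $\|Z\|_F^{2/3}$.

A decomposition of small weight gives a good strategy for half of the domain.

**Proposition 1 (From weight to cost).** *From a predicate decomposition of $W$ of weight $\nu$, one can compute a set $J$ of at least $n/2$ columns and a factorization $W_J=BA$ of the corresponding submatrix, with $\Delta_A\le2$ and $\|B\|_F^2\le\nu^3$. Each term contributes at most one row of $A$, a positive multiple of a predicate.*

*Proof.* Discard zero terms. Set $\omega_i=n\nu_i/(\nu|S_i|)$. Give $A$ the rows $\omega_i\mathbf 1_{S_i}^t$ and give $B$ the columns $b_i/\omega_i$. Then $W=BA$ and $\|B\|_F^2=\sum_i\nu^2\nu_i=\nu^3$. The entries of $A$ sum to $n$, so at least half of its columns have sum at most 2. Keep those columns. ∎

## 4 The Analysis of Residuals

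Suppose $W=X+Z$, where $X$ has already been decomposed and $Z\ne0$ is the residual. This section determines how much weight must be spent to reduce $Z$.

**Definition 4.1 (Price).** The price of $Z$ is $\kappa(Z)=\|Z\|_F^6/\big(n^2V(Z)\big)$.

### 4.1 The gain from one query

**Proposition 2 (Choosing a predicate).** *Let $u$ be a unit vector with $F_Z(u)\ge V(Z)/\alpha$. Put $E=\|Z\|_F^2$ and $\Lambda=2\alpha(1+\ln n)$. One can compute a term $b\mathbf 1_S^t$ whose gain $g=E-\|Z-b\mathbf 1_S^t\|_F^2$ and weight $\nu_0$ satisfy*
$$g\ge\frac{E}{n\sqrt\Lambda},\qquad \nu_0\le\frac gE\,\big(\Lambda\,\kappa(Z)\big)^{1/3}.$$

*Proof.* Write $V=V(Z)$. Choose the sign of $u$ so that the positive values of $\langle z_j,u\rangle$ contribute at least half of $F_Z(u)$, and sort those values as $f_1\ge f_2\ge\cdots$. Since $\sum_t f_t^4\le(1+\ln n)\max_t tf_t^4$, some $t$ has $tf_t^4\ge V/\Lambda$.

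Let $S$ index the $t$ largest values and let $b=f_tu$. Then
$$g=2f_t(f_1+\dots+f_t)-tf_t^2\ge tf_t^2 .$$
Since $\nu_0^3=t^2f_t^2/n^2$, we obtain $g^3\ge(t^2f_t^2)(tf_t^4)\ge\nu_0^3n^2V/\Lambda$. This is the second claim.

Testing the direction of the longest column gives $V\ge(E/n)^2$. Therefore $g\ge(tf_t^4)^{1/2}\ge E/(n\sqrt\Lambda)$. ∎

### 4.2 The price of a balanced residual

To compare the price with $\mathrm{OPT}(W)$, we need $Z$ to stay correlated with $W$ even after a few unknown directions are removed.

**Definition 4.2 (Balance).** The pair $(X,Z)$ is *balanced* if $\operatorname{trace}(PXZ^t)\ge-\|Z\|_F^2/4$ for every orthogonal projector $P$ on $\mathbb R^r$.

The left side is minimized by the projector onto the negative eigenspaces of $XZ^t+ZX^t$. One eigendecomposition therefore tests balance.

**Theorem 2 (Price bound).** *Every nonzero $r\times n$ matrix $Z$ has $\kappa(Z)\le s^2\|Z\|_F^2/n$. If $W=X+Z$ and $(X,Z)$ is balanced, then also*
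$$\kappa(Z)\le 8\sqrt s\;\mathrm{OPT}(W).$$

*Proof.* Write $E=\|Z\|_F^2$, $V=V(Z)$ and $\kappa=\kappa(Z)$. Let $k=E/\|Z\|^2$, so that $k\le r$. The top left singular vector shows that $V\ge\|Z\|^4/n=E^2/(k^2n)$. We saw above that $V\ge E^2/n^2$. Together these give
$$\kappa\le\frac En\min\{k,\sqrt n\}^2,\tag{2}$$
which proves the first claim.

Now take any factorization $W=BA=\sum_ib_ia_i^t$ with $\Delta_A=1$. The entries of $A$ lie in $[-1,1]$, and $\sum_i\|a_i\|_1\le n$. Call $i$ *heavy* if $\|a_i\|_1>4n/k$, and *light* otherwise. There are at most $k/4$ heavy indices.

Let $P$ project onto the orthogonal complement of the heavy $b_i$. Removing these directions lowers $\|Z\|_F^2$ by at most $(k/4)\|Z\|^2=E/4$. By balance,
$$\sum_{i\text{ light}}\langle Pb_i,Za_i\rangle=\operatorname{trace}(PWZ^t)=\|PZ\|_F^2+\operatorname{trace}(PXZ^t)\ge E/2.\tag{3}$$

Hölder's inequality gives $\|Za_i\|\le V^{1/4}\|a_i\|_{4/3}\le V^{1/4}\|a_i\|_1^{3/4}$. Hence
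$$\sum_{i\text{ light}}\|Za_i\|^2\le V^{1/2}\,(4n/k)^{1/2}\,n .$$
Apply Cauchy–Schwarz to (3) and take fourth powers. The result is $E^4k\le64\|B\|_F^4Vn^3$, or equivalently
$$\kappa\cdot\frac{Ek}{n}\le64\|B\|_F^4 .$$
By (2), $\kappa\le s\cdot Ek/n$. So $\kappa^2\le64s\|B\|_F^4$, and we take the infimum over factorizations. ∎

## 5 Optimization

We now turn to the problem posed in [2].

**Problem 1 (MinError).** Among all strategies supporting a given workload $W$, find one of least total error.

### 5.1 Computing a decomposition

> **Program 5.1: Greedy decomposition**
>
> Start with the empty decomposition $X=0$. Maintain $Z=W-X$ and $E=\|Z\|_F^2$.
>
> While $E>\|W\|_F^2/n$, do one of the following.
>
> - **Shrink.** If a projector $P$ violates balance, replace every vector $b_i$ of the decomposition by $\big(I-\frac{1}{16n}P\big)b_i$.
> - **Add.** Otherwise, apply Theorem 1 to $Z$ and add the term given by Proposition 2.
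>
> Finally, append the singleton decomposition of $Z$.

**Proposition 3 (Weight of the output).** *Program 5.1 runs in polynomial time. It returns a predicate decomposition of $W$ with $O(n\sqrt\Lambda\log 2n)$ terms, whose weight satisfies*
$$\nu^3\le64\,\Lambda\sqrt s\,(1+\ln s)^3\,\mathrm{OPT}(W).$$

*Proof.* We first show that $E$ decreases. Inductively $E\le\|W\|_F^2$, so inside the loop $\|X\|_F^2\le4\|W\|_F^2\le4nE$. With $\tau=1/(16n)$, a Shrink step leaves a residual with
$$\|Z+\tau PX\|_F^2\le E-\tau E/2+4n\tau^2E=\Big(1-\frac1{64n}\Big)E.$$
An Add step multiplies $E$ by at most $1-1/(n\sqrt\Lambda)$. This bounds the number of iterations and of terms.

Shrink steps never increase the weight, because $I-\tau P$ is a contraction. To account for the Add steps, let $x=E/\|W\|_F^2$ and write $\mathrm{OPT}=\mathrm{OPT}(W)$. At an Add step, Theorem 2 and (1) give $\kappa(Z)\le\mathrm{OPT}\cdot\min\{8\sqrt s,\,s^2x\}$. By Proposition 2, a step from $x$ down to $x'$ adds weight at most
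$$(\Lambda\,\mathrm{OPT})^{1/3}(x-x')\,\psi(x),\qquad \psi(x)=\frac{\min\{8\sqrt s,\ s^2x\}^{1/3}}{x}.$$
The function $\psi$ is decreasing, and the intervals $(x',x)$ are disjoint subsets of $[0,1]$. Splitting the integral at $s^{-2}$,
$$\sum(x-x')\psi(x)\le\int_0^1\psi(x)\,dx\le3+4s^{1/6}\ln s .$$
By Example 2 and (1), the final singletons weigh at most $\mathrm{OPT}^{1/3}$. In total, $\nu\le4(\Lambda\sqrt s\,\mathrm{OPT})^{1/3}(1+\ln s)$. ∎

### 5.2 Approximation of the MinError problem

**Theorem 3 (Main theorem).** *For every fixed $\eta>0$ there is a deterministic polynomial-time algorithm with the following guarantee. Given a workload $W$ of rank $r\ge1$ on a domain of size $n\ge2$, it returns a full rank strategy $A$ such that*
$$\mathrm{TotalError}_A(W)\le O\Big(\min\{r,\sqrt n\}^{1/2+\eta}\log^2n\Big)\cdot\mathrm{TotalError}_{A'}(W)$$
*for every strategy $A'$ supporting $W$. In particular, the ratio is $O(n^{1/4+\eta})$. The strategy $A$ has $O(n^{1+\eta})$ rows, each a positive multiple of a predicate query.*

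*Proof.* Use Theorem 1 with exponent $\eta/4$. Since $r\le s^2$, we have $\Lambda=O(s^{\eta/2}\log n)$.

Run Program 5.1 and apply Proposition 1. This factors at least half of the columns of $W$. Repeat on the remaining columns until none are left, which takes at most $1+\log_2n$ rounds. Neither $s$ nor $\mathrm{OPT}$ increases from one round to the next.

Pad the strategy of each round with zero columns, stack the results, and append the identity matrix to ensure full rank. Call this matrix $A$. Different rounds use disjoint columns, so $\Delta_A\le3$.

Concatenate the matrices $B$ of the rounds, with zero columns for the identity rows. Then $W=BA$, and
$$\Delta_A^2\|B\|_F^2\le9(1+\log_2n)\cdot64\,\Lambda\sqrt s\,(1+\ln s)^3\,\mathrm{OPT}(W)=O\big(s^{1/2+\eta}\log^2n\big)\,\mathrm{OPT}(W).$$
The error bound follows from Section 2.1. The domain size at least halves in each round, so the number of rows is $O(n\sqrt\Lambda\log n)=O(n^{1+\eta})$. ∎

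The algorithm reads only the workload, so choosing the strategy consumes no privacy budget.

## 6 Related Work

The closest work is that of Li et al. [2], who introduced MinError, its rank-constrained formulation and the two factor-$n$ approximations. Yuan et al. [3] optimize the factorization $W=BA$ by an augmented Lagrangian method. McKenna et al. [4] run gradient methods over structured families of strategies. We know of no published ratio better than the $O(s)$ of Example 1 that holds for all workloads.

For the prefix workload, Arkhipov and Kalinin [5] improve the leading constants, and Bhowmik and Hasan [6] determine the order of the optimum. The weight in Definition 3.1 is a normalized form of the $2/3$-nuclear functional used in [6]. Their lower bound, like Theorem 2, discards a few rank-one terms. The scaling in Proposition 1 is the familiar cube-root allocation of a privacy budget, used for example in [7].

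With Gaussian noise and $(\epsilon,\delta)$-privacy, strategy selection is convex [2, 8]. The $K$-norm mechanism of Hardt and Talwar [9] satisfies pure privacy with a different noise distribution, and can be more accurate than any strategy. Theorem 3 compares only against strategies for the Laplace matrix mechanism.

Bhaskara and Tai [10] learn dictionaries by greedily adding thresholded directions of the residual, and they connect this step to hypercontractive norms. Our Add step follows that idea. Their guarantee concerns approximate reconstruction and depends on sparsity and coefficient bounds. MinError requires exact reconstruction with no such promise, which is why we need Theorem 2.

Barak et al. [11] studied the complexity of the $2\to4$ norm. Guth, Maldague and Urschel [12] approximate $V(Z)$ within $n^{1/3}$. Hopkins and Tiegel [13] achieve $d^{1/2}$ and ask about $d^\eta$. Inserted into Proposition 3, these ratios would not improve on Example 1, so we prove Theorem 1 from first principles. Its final step uses two known devices: evaluating a tensor square on maximally entangled vectors, as in Hayden and Winter [14], and tensorizing hypercontractive bounds by Minkowski's inequality [15].

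## 7 Conclusion

A strategy within $O(n^{1/4+\eta})$ of the optimum can be computed in polynomial time for every workload, using only weighted predicates. The degree of the polynomial grows very quickly as $\eta$ decreases, so the result is theoretical. That growth comes entirely from Theorem 1, and Program 5.1 accepts any other fourth-moment routine in its place.

We have not shown that the exponent $1/4$ is the best possible. Our analysis gives $1/4$ even with an exact fourth-moment routine, so further progress along these lines needs a stronger form of Theorem 2 or a new kind of step.

## Appendix A. Maximizing the Fourth Moment

Here we prove Theorem 1. We encode $F_Z$ as a trilinear form and list polynomially many restrictions of its tensor powers. We show that one of them has large normalized Frobenius norm, and then round it to a vector.

### A.1 Candidate subspaces

A *tensor* is a trilinear form $R$ on Euclidean spaces $H_1,H_2,H_3$, called its *legs*. Let their dimensions be $d_1,d_2,d_3\ge1$, and put
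$$N=d_1d_2d_3,\qquad \beta(R)=\|R\|_F^2/\sqrt N .$$
Write $R_x$ for the $d_2\times d_3$ matrix $R(x,\cdot,\cdot)$.

The *marginal* on leg 1 is the positive semidefinite operator with quadratic form $x\mapsto\|R_x\|_F^2$. Its trace is $\|R\|_F^2$, and $h_1(R)$ denotes its largest eigenvalue. The other marginals, and $h_2,h_3$, are defined in the same way. Note that $h_i(R^{\otimes k})=h_i(R)^k$.

Fix an integer $q\ge1$, and set $\delta=1/(2q)$ and $D=4q$. The *cycle vector* $\zeta\in H_1^{\otimes D}$ is defined by
$$\langle\zeta,x_1\otimes\dots\otimes x_D\rangle=\operatorname{trace}\big(R_{x_1}R_{x_2}^t\cdots R_{x_{D-1}}R_{x_D}^t\big).$$
Each of the six orderings of the legs gives a cycle vector.

**Definition A.1 (Candidates and sections).** A candidate of *order* $k$ on leg $i$ is a nonzero subspace of $H_i^{\otimes k}$ generated as follows. The candidates of depth 0 are $H_1,H_2,H_3$. A *section* of depth $\ell$ is the restriction of $R^{\otimes k}$ to three candidates of depth $\ell$ and common order $k$, one on each leg. The candidates of depth $\ell+1$ are:

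1. $L$ and $L^{\otimes D}$, for each candidate $L$ of depth $\ell$;
2. for each marginal of a section of depth $\ell$ and each real $\tau$, the sum of its eigenspaces with eigenvalue above $\tau$, and the sum of its remaining eigenspaces;
3. the lines spanned by the cycle vectors of the sections of depth $\ell$.

For fixed $q$ and $\ell$, the orders are powers of $D$ no larger than $D^\ell$, and there are polynomially many candidates. All of them can be computed in polynomial time. The construction treats the legs symmetrically and is unchanged when $R$ is multiplied by a positive number.

Two further properties follow from the definition. If order $k$ occurs at depth $\ell$, then the full spaces $H_i^{\otimes k}$ are candidates of depth $\ell$. If $S$ is a section of depth $\ell$, then its own candidates of depth $\ell'$ are candidates of $R$ of depth $\ell+\ell'$.

The first lemma cuts a tensor into a few pieces with controlled marginals.

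**Lemma 1 (Splitting).** *Let $S$ be a tensor with legs $G_1,G_2,G_3$. Suppose $\dim G_1\dim G_3\le t^j$, where $t\ge1$ and $j$ is a positive integer. Then $G_1\otimes G_3$ is an orthogonal sum of at most $2^{j+1}$ subspaces $L_1'\otimes L_3'$. Each comes with subspaces $L_1\supseteq L_1'$ and $L_3\supseteq L_3'$ such that the restrictions $T$ of $S$ to $(L_1,G_2,L_3)$ and $T'$ of $S$ to $(L_1',G_2,L_3')$ are sections of $S$ of depth $j+1$, and*
$$h_1(T')\,h_3(T')\le t^2\,\beta(T)^2\dim G_2 .$$

*Proof.* Start with $(L_1,L_3)=(G_1,G_3)$. Given a pair, let $T$ be the corresponding restriction. For $i=1,3$, let $L_i'$ be spanned by the eigenvectors of the $i$-th marginal of $T$ with eigenvalue at most $t\|T\|_F^2/\dim L_i$. Its orthogonal complement $L_i''$ in $L_i$ has dimension less than $\dim L_i/t$. We have
$$L_1\otimes L_3=(L_1'\otimes L_3')\oplus(L_1''\otimes L_3)\oplus(L_1'\otimes L_3'').$$
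Output the first summand. It satisfies the claimed bound because $h_i(T')\le t\|T\|_F^2/\dim L_i$ for $i=1,3$. Recurse on each of the other two summands that is nonzero. Each call divides the product of the dimensions by more than $t$, so the recursion has depth at most $j$. ∎

### A.2 The main inequality

For a unit vector $x\in H_i$ and $\gamma\in[0,1/2]$, define the *score*
$$\Phi_\gamma^\ell(x)=\max_L\left(\frac{\|P_Lx^{\otimes k}\|^2}{(\dim L)^\gamma}\right)^{1/k}.$$
Here $L$ ranges over the candidates of depth $\ell$ on leg $i$, $k$ is the order of $L$, and $P_L$ is the orthogonal projector onto $L$. The score is nondecreasing in $\ell$ and lies in $[d_i^{-\gamma},1]$.

We need the next lemma at $\gamma=0$. We reach that case from $\gamma=1/2$ in steps of size $\delta$. The essential point is that the loss $N^\delta$ does not accumulate over the steps.

**Lemma 2.** *For each $\gamma\in\{0,\delta,2\delta,\dots,1/2\}$ and each $\xi>0$, there are $\ell$ and $c\in(0,1]$, depending only on $q,\gamma,\xi$, with the following property. If every section of $R$ of depth $\ell$ has $\beta\le1$, then every unit $x\in H_1$ satisfies*
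$$c\,\|R_x\|^2\le\big(h_2(R)\,h_3(R)\big)^\gamma\,N^{\delta+\xi}\,\Phi^\ell_\gamma(x).$$

*Proof.* Write $h_i=h_i(R)$ and $v=\|R_x\|^2$. We may assume $v>0$.

**The case $\gamma=1/2$.** We have $\langle\zeta,x^{\otimes D}\rangle=\operatorname{trace}\big((R_xR_x^t)^{D/2}\big)\ge v^{D/2}$. Let $R_1,R_2,\dots$ be the matrices of an orthonormal basis of $H_1$. Then $\sum_iR_iR_i^t\preceq h_2I$ and $\sum_iR_i^tR_i\preceq h_3I$. Summing out one index at a time,
$$\|\zeta\|^2\le d_2\sum_{i_1,\dots,i_D}\|R_{i_1}R_{i_2}^t\cdots R_{i_D}^t\|_F^2\le d_2^2\,(h_2h_3)^{D/2}.$$
Since $2/D=\delta$, the line through $\zeta$ gives $\Phi^1_{1/2}(x)\ge v/\big(d_2^{\delta}\sqrt{h_2h_3}\big)$, as required.

**The inductive step.** Assume the lemma for $\gamma'=\gamma+\delta$, for all tensors and all $\xi$. Given $\xi$, let $j=\lceil4/\xi\rceil$, and let $\ell_0,c_0$ be the constants for $\gamma'$ and $1/j$. Put $\ell_1=\ell_0+j+1$ and $\ell=j\ell_1$.

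*Step 1: choose a depth at which the scores are stable.* Let $y\in H_2$ and $z\in H_3$ be top singular vectors of $R_x$, so that
$$R(x,\cdot,z)=\sqrt v\,y,\qquad R(x,y,\cdot)=\sqrt v\,z.$$
The $\gamma'$-scores of $y$ and $z$ are nondecreasing in the depth, and their product lies in $[1/N,1]$. So some $e\in\{0,\ell_1,\dots,(j-1)\ell_1\}$ satisfies
$$\Phi^{e+\ell_1}_{\gamma'}(y)\le N^{1/j}\phi_y,\qquad\Phi^{e+\ell_1}_{\gamma'}(z)\le N^{1/j}\phi_z,\tag{4}$$
where $\phi_y=\Phi^e_{\gamma'}(y)$ and $\phi_z=\Phi^e_{\gamma'}(z)$.

*Step 2: restrict leg 2 and split the other legs.* Let $L_2$, of order $k$, attain $\phi_y$. Put
$$K_2=\dim L_2,\qquad w_2=\|P_{L_2}y^{\otimes k}\|^2,\qquad y'=P_{L_2}y^{\otimes k}/\sqrt{w_2},\qquad t=N^{k/j}.$$
Then $\phi_y^k=w_2/K_2^{\gamma'}$. Let $S$ be the restriction of $R^{\otimes k}$ to $(H_1^{\otimes k},L_2,H_3^{\otimes k})$. It is a section of depth $e$, and
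$$\|S\|_F^2\le K_2h_2^k,\qquad S(x^{\otimes k},y',z^{\otimes k})^2=v^kw_2 .$$

Apply Lemma 1 to $S$. The value $S(x^{\otimes k},y',z^{\otimes k})$ is the sum of the contributions of at most $2^{j+1}$ pieces. Take a piece with the largest contribution, along with its $L_1,L_3,T,T'$. Let $K_i=\dim L_i$, $w_1=\|P_{L_1}x^{\otimes k}\|^2$ and $w_3=\|P_{L_3}z^{\otimes k}\|^2$. Then
$$4^{-j-1}v^kw_2\le w_1w_3\,\|T'(\cdot,y',\cdot)\|^2.\tag{5}$$

*Step 3: apply the inductive hypothesis to $T'$.* The candidates of $T'$ of depth $\ell_0$ are candidates of $R$ of depth $e+\ell_1\le\ell$. In particular, the sections of $T'$ of depth $\ell_0$ have $\beta\le1$.

If $L\subseteq L_2^{\otimes k'}$ is such a candidate, then $\|P_Ly^{\otimes kk'}\|^2=w_2^{k'}\|P_Ly'^{\otimes k'}\|^2$. Let $\phi'$ be the $\gamma'$-score of $y'$ in $T'$ at depth $\ell_0$. It follows from (4) that $w_2\phi'\le t\phi_y^k$, that is,
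$$\phi'\le tK_2^{-\gamma'}.$$
Use the hypothesis for $T'$, with leg 2 in the role of leg 1, together with the bound of Lemma 1:
$$c_0\|T'(\cdot,y',\cdot)\|^2\le\big(t^2K_2\,\beta(T)^2\big)^{\gamma'}(K_1K_2K_3)^{\delta+1/j}\,tK_2^{-\gamma'}\le t^3\beta(T)^{2\gamma'}(K_1K_2K_3)^\delta.\tag{6}$$
The second inequality uses $2\gamma'\le1$ and $K_1K_2K_3\le N^k$.

*Step 4: lower the exponent.* Since $\beta(T)\le1$ and $\|T\|_F^2\le K_2h_2^k$,
$$\beta(T)^{2\gamma'}\le\beta(T)^{2\gamma}\le\left(\frac{K_2h_2^{2k}}{K_1K_3}\right)^\gamma .$$
Combine this with (5) and (6), set $c=4^{-j-1}c_0$, and divide by $K_2^{\gamma'}$:
$$c\,v^k\,\frac{w_2}{K_2^{\gamma'}}\le t^3\,h_2^{2k\gamma}\,(K_1K_3^2)^\delta\cdot\frac{w_1}{K_1^\gamma}\cdot\frac{w_3}{K_3^{\gamma'}} .$$
Take $k$-th roots, and use $c^{1/k}\ge c$, $K_i\le d_i^k$ and (4). This gives
$$c\,v\,\phi_y\le N^{4/j}\,h_2^{2\gamma}\,(d_1d_3^2)^\delta\,\Phi_\gamma^\ell(x)\,\phi_z .$$
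Repeating Steps 2–4 with legs 2 and 3 exchanged gives
$$c\,v\,\phi_z\le N^{4/j}\,h_3^{2\gamma}\,(d_1d_2^2)^\delta\,\Phi_\gamma^\ell(x)\,\phi_y .$$
In the geometric mean of these two inequalities, $\phi_y$ and $\phi_z$ cancel. What remains is $cv\le N^{\delta+4/j}(h_2h_3)^\gamma\Phi^\ell_\gamma(x)$, and $4/j\le\xi$. ∎

### A.3 Rounding

For $U\in(\mathbb R^d)^{\otimes m}$, let
$$F^{(m)}(U)=\sum_{j_1,\dots,j_m}\langle U,z_{j_1}\otimes\dots\otimes z_{j_m}\rangle^4.$$

**Lemma 3 (Leaving the tensor power).** *Given a unit vector $U$, one can find in time $(nd)^{O(m)}$ a unit vector $u\in\mathbb R^d$ with $F_Z(u)^m\ge F^{(m)}(U)$.*

*Proof.* View $U$ as an $m$-linear form, and let $e_1,\dots,e_d$ be the standard basis. List all nonzero vectors
$$U(z_{j_1},\dots,z_{j_{i-1}},\,\cdot\,,e_{l_{i+1}},\dots,e_{l_m}),\qquad1\le i\le m.$$
Normalize them, let $u$ maximize $F_Z$ among them, and put $\mu=F_Z(u)$. Define
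$$Q_i=\sum_{j_1,\dots,j_i}\Big(\sum_{l_{i+1},\dots,l_m}U(z_{j_1},\dots,z_{j_i},e_{l_{i+1}},\dots,e_{l_m})^2\Big)^2 .$$
Then $Q_0=1$ and $Q_m=F^{(m)}(U)$. For any family of listed vectors $p_l$, Minkowski's inequality gives
$$\sum_j\Big(\sum_l\langle z_j,p_l\rangle^2\Big)^2\le\Big(\sum_lF_Z(p_l)^{1/2}\Big)^2\le\mu\Big(\sum_l\|p_l\|^2\Big)^2 .$$
Applying this for each fixed $j_1,\dots,j_{i-1}$ yields $Q_i\le\mu Q_{i-1}$. Hence $Q_m\le\mu^m$. ∎

*Proof of Theorem 1.* Assume $Z\ne0$. Let $H_2=H_3=\mathbb R^d$. Let $H_1\subseteq\mathbb R^n$ be the span of the vectors $(\langle z_j,u\rangle\langle z_j,u'\rangle)_{j\le n}$ over all $u,u'\in\mathb R^d$. Then $\dim H_1\le d^2$, so $N\le d^4$. Define
$$R(x,u,u')=\sum_jx_j\langle z_j,u\rangle\langle z_j,u'\rangle .$$
If $u^*$ attains $V(Z)$ and $x$ is the unit vector proportional to $(\langle z_j,u^*\rangle^2)_j$, then $\|R_x\|^2\ge V(Z)$.

Choose $q$ and $\xi$ with $4(\delta+\xi)\le\eta$, and take $\ell,c$ from Lemma 2 with $\gamma=0$. Compute all sections of depth $\ell$. Let $S$, of order $k$, maximize $\beta(S)^{1/k}$, and call the maximum $M>0$. The tensor $R/\sqrt M$ satisfies the hypothesis of Lemma 2. Since scores are at most 1,
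$$V(Z)\le c^{-1}d^\eta M .$$

It remains to attain the value $M$. For an orthonormal basis $p_1,\dots,p_K$ of leg $i$ of $S$, put $\Omega_i=K^{-1/2}\sum_lp_l\otimes p_l$. These are unit vectors, and two applications of Cauchy–Schwarz give
$$M^k=\beta(S)=R^{\otimes2k}(\Omega_1,\Omega_2,\Omega_3)\le\big(F^{(2k)}(\Omega_2)\,F^{(2k)}(\Omega_3)\big)^{1/4}.$$
So one of $\Omega_2,\Omega_3$ has $F^{(2k)}\ge M^{2k}$. Lemma 3 turns it into a unit vector $u$ with $F_Z(u)\ge M\ge c\,d^{-\eta}V(Z)$. The depth $\ell$ and the bound $k\le D^\ell$ depend only on $\eta$, so the running time is polynomial. ∎
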